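# A CONVERSE TO WILKS' THEOREM FOR BOOTSTRAP CONFIDENCE REGIONS BASED ON M-ESTIMATORS WITH GAUSSIAN LIMIT PROCESSES

Claude

*Autonomous unpublished manuscript*

Suppose that a contour of the profiled criterion function is to serve as a confidence region for a subvector $\theta$ of a parameter $(\theta,\psi)$. In nonstandard problems the contour can be calibrated by the $m$ out of $n$ bootstrap with $m=o(n)$. We determine when the ordinary bootstrap would do instead. We assume that the localised criterion converges, on a cone, to a homogeneous drift plus a self-similar Gaussian process with stationary, nondegenerate increments. This covers cube root problems, $L_1$ regression and order restricted models.

We prove that the ordinary bootstrap is consistent if and only if the limiting profile criterion is quadratic in $\theta$, however irregular the estimator of $\psi$ may be. Otherwise it has no nonrandom limit, and no estimator of the distribution of the pivot is locally uniformly consistent. If the Gaussian process is not linear, every critical value that converges to a constant has worst-case local coverage zero. For inference on the whole parameter, a version of the characterisation holds without homogeneity, stationarity or finite dimension. The proof for subvectors uses Preiss's theory of uniform measures and the Borsuk–Ulam theorem.

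*Key words and phrases.* Bootstrap consistency, confidence region, M-estimator, pivot, uniform measure, Wilks' theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution $F$, and let $\xi_F=(\theta_F,\psi_F)\in\mathbb R^d\times\mathbb R^{p-d}$ maximise $\mathbb E_F[b_\xi(X_1)]$ over a set $\Xi$. Write $\hat B_n(\xi)=n^{-1}\sum_i b_\xi(X_i)$. A natural confidence region for $\theta_F$ collects those $\theta$ for which $\sup_\xi\hat B_n(\xi)-\sup_\psi\hat B_n(\theta,\psi)$ is small. If the criterion is locally quadratic, the argument of Wilks [24] gives this pivot a weighted chi-squared limit, which the ordinary bootstrap estimates consistently.

Lee and Yang [15] remove the quadratic structure and show that the $m$ out of $n$ bootstrap with $m=o(n)$ remains consistent. The price is that the user must choose $m$ and must know or estimate the convergence rate. To justify this price they derive, for $d=p$, the limit of the ordinary bootstrap distribution. They observe that it is correct in the quadratic case and describe it as random in general. They do not determine whether there are other exceptions, and several of their simulations show good coverage at $m=n$.

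Bootstrap failure is known in many individual problems, including parameters on a boundary [2], cube root estimators [1, 16, 20] and singular likelihood ratio tests [8]. Necessary and sufficient conditions are available for empirical processes [11], linear statistics [17] and directionally differentiable functions of Gaussian estimators [10]; see also [12]. Beran [4] relates bootstrap consistency to invariance of the limit law under local shifts of the model. Tuvaandorj [22] gives such an invariance criterion for bootstrap likelihood ratio tests, along with geometric conditions that imply it. For a profile pivot, invariance is a condition on the distributions of a family of differences of two Gaussian suprema. To our knowledge its solutions have not been classified.

We classify them for the Gaussian limit processes described in Section 2. Section 3 states the main result: the only solutions are quadratic profiles. It also shows that, in problems of cube root type, every consistent calibration has worst-case local coverage zero. Section 4 treats the whole parameter under weaker conditions. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

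## 2. Method and setting

Put $g_s=b_{\xi_F+s}-b_{\xi_F}$ and $q=p-d$, and write $s=(u,v)\in\mathbb R^d\times\mathbb R^q$. We allow $q=0$. For constants $0<H<\nu$, we assume the following.

**(C1)** $\Xi$ is compact, and $\Xi-\xi_F$ is a neighbourhood of $0$ relative to a closed cone $\mathcal C\subset\mathbb R^p$ with nonempty interior. Let $D$ be the projection of $\mathcal C$ on the first $d$ coordinates. The sections $\mathcal C_u=\{v:(u,v)\in\mathcal C\}$ are Lipschitz in $u\in D$ for the Hausdorff distance.

**(C2)** The map $s\mapsto g_s$ is continuous in $L_2(F)$, and $\mathbb E_F g_s\le-c_0|s|^\nu$ for some $c_0>0$. As $\epsilon\downarrow0$, $\epsilon^{-\nu}\mathbb E_F g_{\epsilon s}\to\Lambda(s)$ locally uniformly on $\mathcal C$.

**(C3)** As $\epsilon\downarrow0$, $\epsilon^{-2H}\mathbb E_F(g_{\epsilon s}-g_{\epsilon t})^2\to V(s-t)$ locally uniformly on $\mathcal C\times\mathcal C$, where $V(s)>0$ for $s\ne0$.

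The condition on sections holds for all convex polyhedral cones, and is void if $q=0$. We do not require $\mathcal C$ to be convex, or $\Lambda$ to be concave or differentiable. The main structural addition to the setting of [15] is (C3), which makes the limiting increments stationary and nondegenerate.

The convergence rate is $r_n=n^{1/(2\nu-2H)}$, and the pivot is
$$\Pi_n(\theta)=r_n^\nu\Big\{\sup_{\xi\in\Xi}\hat B_n(\xi)-\sup_{\psi:(\theta,\psi)\in\Xi}\hat B_n(\theta,\psi)\Big\}.$$
Let $(\hat\theta_n,\hat\psi_n)$ maximise $\hat B_n$ up to $o_p(r_n^{-\nu})$. Define $\Pi_n^*$ and $\hat\theta_n^*$ in the same way from $m$ observations resampled with replacement, with $r_m$ in place of $r_n$. The region of [15] is $\{\theta:\Pi_n(\theta)\le\hat c_n\}$, where $\hat c_n$ is a conditional quantile of $\Pi_n^*(\hat\theta_n)$. The ordinary bootstrap has $m=n$.

Let $\mathbb G$ be the centred Gaussian process on $\mathcal C$ with $\mathbb G(0)=0$ and $\mathrm{Var}\{\mathbb G(s)-\mathbb G(t)\}=V(s-t)$. We shall see that $H\le1$. If $H=1$, then $\mathbb G(s)=s^\top Y$, where $Y=(Y_1,Y_2)\in\mathbb R^d\times\mathbb R^q$ is $N(0,\Sigma)$ with $\Sigma$ nonsingular.

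We say that the *profile is quadratic* if $H=1$, $\nu=2$, $D=\mathbb R^d$, and there are a positive definite matrix $A$ and a $d\times q$ matrix $B$ such that, for all $u\in\mathbb R^d$ and $y\in\mathbb R^q$,
$$\sup_{v\in\mathcal C_u}\{\Lambda(u,v)+v^\top y\}=\sup_{v\in\mathcal C_0}\{\Lambda(0,v)+v^\top y\}-u^\top By-\tfrac12u^\top Au. \tag{2.1}$$
This does not require $\Lambda(0,\cdot)$ to be quadratic or $\mathcal C_0$ to be a linear space. Thus $\hat\psi_n$ need not be asymptotically normal.

## 3. Theory

We use an empirical process condition of the usual kind [13, 15].

**(C4)** The classes $\mathcal G_\delta=\{g_s:|s|\le\delta\}$, $\delta>0$, satisfy the measurability requirements of [23], Section 2.11.1. They have envelopes $G_\delta$ with $\mathbb E_FG_\delta^2\le K\delta^{2H}$ and
$$\int_0^1\sup_{\delta,Q}\sqrt{\log N(\epsilon\|G_\delta\|_{Q,2},\mathcal G_\delta,L_2(Q))}\,d\epsilon<\infty,$$
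where $Q$ ranges over finitely supported distributions. For all $c,\epsilon>0$,
$$r_n^{2H}\,\mathbb E_F\big[G_{c/r_n}^2;\,G_{c/r_n}>\epsilon nr_n^{-\nu}\big]\to0.$$

A *local perturbation* of $F$ is a sequence $dF_n=(1+\ell_n)\,dF$ with $\mathbb E_F\ell_n=0$, $\sup|\ell_n|\to0$ and $n\mathbb E_F\ell_n^2=O(1)$. Samples from $F_n$ are contiguous to samples from $F$, since the likelihood ratio has bounded second moment. We write $\theta_{F_n}$ for the first $d$ coordinates of any maximiser of $\mathbb E_{F_n}b_\xi$.

**THEOREM 3.1.** *Under* (C1)–(C4), *the following statements are equivalent.*

(i) *The ordinary bootstrap distribution of $\Pi_n^*(\hat\theta_n)$ converges weakly, in probability, to the limit distribution of $\Pi_n(\theta_F)$.*

(ii) *For some $m$ with $m/n\to\rho\in(0,\infty)$, the conditional distribution of $\Pi_n^*(\hat\theta_n)$ has a nonrandom weak limit in probability.*

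(iii) *For some such $m$, the conditional distribution of $r_m(\hat\theta_n^*-\hat\theta_n)$ has a nonrandom weak limit in probability.*

(iv) *Under every local perturbation, $\Pi_n(\theta_{F_n})$ has the same limit distribution as $\Pi_n(\theta_F)$ has under $F$.*

(v) *The profile is quadratic.*

*When they hold, $\Pi_n(\theta_F)$ converges weakly to $W^\top A^{-1}W/2$ and $n^{1/2}(\hat\theta_n-\theta_F)$ to $A^{-1}W$, where $W=Y_1-BY_2$.*

The implication from (iv) to (v) is a converse to Wilks' theorem: within this class, the statistic is asymptotically pivotal only for the classical reason. The equivalence of (i) and (iii) shows that replacing the estimator by the criterion pivot never restores consistency of the ordinary bootstrap.

The theorem also applies to methods other than resampling. Call an estimator *locally uniformly consistent* if, under every local perturbation, its Prokhorov distance from the distribution of $\Pi_n(\theta_{F_n})$ tends to zero in probability.

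**COROLLARY 3.1.** *Under* (C1)–(C4), *a locally uniformly consistent estimator exists if and only if the profile is quadratic. When one exists, the ordinary bootstrap is one.*

So the $m$ out of $n$ bootstrap can be locally uniformly consistent only where it is not needed. For $H<1$ the failure is as large as possible.

**THEOREM 3.2.** *Assume* (C1)–(C4) *with $H<1$. Let $\hat c_n$ be any statistic such that $\mathrm{pr}_F(\hat c_n\le R)\to1$ for some constant $R$. For every $\eta>0$ there is a local perturbation with*
$$\limsup_{n\to\infty}\ \mathrm{pr}_{F_n}\{\Pi_n(\theta_{F_n})\le\hat c_n\}\le\eta.$$

This covers any critical value taken from a consistent estimate of the limit distribution, even after multiplication by a constant. Nonuniformity of rescaled bootstraps is known near points of nondifferentiability and near boundaries [3, 9]. Here it occurs at every distribution that satisfies the conditions with $H<1$.

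**REMARK 3.1.** The difficult case of Theorem 3.1 is $H=1$ with $q\ge1$. There the limiting data form a vector in $\mathbb R^p$, and we study the sets on which the estimate of $\theta$ is constant. The lower tail of the pivot shows that each such set carries a *$q$-uniform measure*: every ball of radius $r$ centred on the set has mass $cr^q$, for a fixed $c$.

Uniform measures need not be flat. The cone $x_4^2=x_1^2+x_2^2+x_3^2$ carries one [14]. A topological argument rules out curved solutions in our problem.

**REMARK 3.2.** Positivity of $V$ cannot be dropped. Let $X_1\sim N(0,1)$, $\Xi=[-1,1]^2$ and
$$b_{\theta,\psi}(x)=-\tfrac12(x-\psi)^2-\tfrac12(\psi-\theta)^2(1+\mathbf 1\{\psi>\theta\}).$$
Then $V(u,v)=v^2$ and the other conditions hold. For $\bar X$ and $\theta$ near zero, $\Pi_n(\theta)$ equals $n(\bar X-\theta)^2/3$ if $\bar X>\theta$, and $n(\bar X-\theta)^2/4$ otherwise. The ordinary bootstrap is consistent, but the profile is not quadratic.

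**REMARK 3.3.** Theorem 3.1 concerns the whole distribution of the pivot. It does not exclude correct or conservative coverage at a particular level. Nor do our results exclude uniformly valid regions of other kinds, such as those obtained by sample splitting [21].

## 4. Extension to general Gaussian limits

When the whole parameter is of interest, most of the structure in Section 2 can be discarded. The next result allows triangular arrays, unequal rates, nonunique maximisers and infinite-dimensional parameters, provided that the following two conditions hold.

**(E1)** $\mathcal C$ is any set with a distinguished point $0$, and $\Lambda\le\Lambda(0)=0$. The process $\mathbb G$ is a centred Gaussian element of a separable Banach space $\mathbb B$ of functions on $\mathcal C$, with continuous evaluation maps, and $\mathbb G(0)=0$. The functional $T(x)=\sup_{\mathcal C}(\Lambda+x)$ is finite on $\mathbb B$, and $\mathbb ET(a\mathbb G)<\infty$ for all $a>0$.

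**(E2)** The pivot converges weakly to $T(\mathbb G)$. Its bootstrap distribution converges in distribution, as a random measure, to the conditional law given $\mathbb G$ of
$$T(\mathbb G+\mathbb G')-T(\mathbb G)-\mathbb G'(\hat s). \tag{4.1}$$
Here $\mathbb G'$ is an independent copy of $\mathbb G$, and $\hat s=\hat s(\mathbb G)$ is a measurable maximiser of $\Lambda+\mathbb G$.

Expression (4.1) is the limit found in Theorem 3.2 of [15].

**THEOREM 4.1.** *Under* (E1) *and* (E2), *the following statements are equivalent.*

(i) *The bootstrap is consistent.*

(ii) *The conditional mean of* (4.1) *given $\mathbb G$ is nonrandom.*

(iii) *$T$ is a quadratic form on the support of $\mathbb G$.*

*In that case the limit is distributed as $\sum_j\lambda_jN_j^2$, with independent standard normal $N_j$ and summable $\lambda_j\ge0$.*

Thus, in this generality, the ordinary bootstrap fails whenever the limit of the pivot is not a weighted chi-squared distribution.

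## 5. Examples

**5.1. Cube root problems.** Consider maximum score estimation in a local chart of the sphere, or Chernoff's modal estimator, under the conditions of [13] and with nondegenerate increments. Then $\nu=2$ and $H=1/2$. By Theorem 3.1, neither the bootstrapped pivot nor the bootstrapped estimator has a nonrandom limit. This holds for every subvector and every $m$ proportional to $n$.

Theorem 3.2 applies to the $m$ out of $n$ regions of [15]. It also applies to contours calibrated by any other consistent method, such as smoothing [16] or reshaping of the criterion [6].

**5.2. $L_1$ regression.** Take the model of [15], Section 5.2, with median zero errors and $\xi_F$ interior to a compact $\Xi$. Near zero the error distribution satisfies $F_U(t)-1/2\propto\mathrm{sgn}(t)|t|^\zeta$. For covariates $Z$ we have
$$H=1,\qquad V(s)=\mathbb E(Z^\top s)^2,\qquad \nu=1+\zeta,\qquad \Lambda(s)\propto-\mathbb E|Z^\top s|^{1+\zeta}.$$
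For any subvector of the coefficients, the ordinary bootstrap is therefore consistent if and only if $\zeta=1$. No design satisfying the conditions gives an exception.

**5.3. Order restrictions.** When irregularity comes only from constraints, condition (2.1) reduces to linear algebra.

**COROLLARY 5.1.** *Assume* (C1)–(C4) *with $H=1$, $\mathcal C$ convex and $\Lambda(s)=-s^\top Js/2$. Partition $J$ according to $(u,v)$, and put*
$$\mathcal E=\{(u,-J_{22}^{-1}J_{21}u):u\in\mathbb R^d\}.$$
*The ordinary bootstrap is consistent if and only if $\mathcal C+\mathcal E=\mathcal C$.*

Active constraints are thus harmless precisely when they leave the least favourable directions for $\theta$ unrestricted. For two ordered binomial probabilities that are in fact equal ([15], Section 5.4), $J$ is diagonal and $\mathcal C=\{s_1\le s_2\}$. The ordinary bootstrap is inconsistent for the pair and for each probability separately.

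## 6. Conclusion

Under (C1)–(C4), bootstrap consistency, asymptotic pivotality and locally uniform estimability of the pivot's distribution are all equivalent to a quadratic profile. Outside that case, taking $m=o(n)$ can give consistency at a fixed distribution, but not in its local neighbourhood.

We have not treated non-Gaussian limit processes, plug-in nuisance estimators, or subvectors when the limiting increments are nonstationary. For $H=1$, it also remains open whether convergence of a single bootstrap quantile to a positive constant forces a quadratic profile.

## APPENDIX: PROOFS

The letter $K$ denotes a finite constant that may change between occurrences. Standard facts on Gaussian measures can be found in [5].

### A.1. Reduction to the limit problem

Fix $\beta\in(H,\nu)$. Let $\mathbb B$ be the space of continuous functions $x$ on $\mathcal C$ with $x(s)=o(|s|^\beta)$ at infinity, normed by $\sup_s|x(s)|/(1+|s|^\beta)$. For $u\in D$ and $x\in\mathbb B$, define
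$$L(u,x)=\sup_{v\in\mathcal C_u}(\Lambda+x)(u,v),\qquad T(x)=\sup_{u\in D}L(u,x),\qquad \Pi(u,x)=T(x)-L(u,x).$$
These maps are continuous, by (C1) and the bound $\Lambda(s)\le-c_0|s|^\nu$. The set $\vartheta(x)=\{u:\Pi(u,x)=0\}$ is nonempty, and $\vartheta$ is locally bounded with closed graph. We call $x$ *identified* if $\vartheta(x)$ is a single point, which we then also denote by $\vartheta(x)$.

Let $\mathbb S_0$ be the linear span of the functions $\mathrm{Cov}\{\mathbb G(\cdot),\mathbb G(t)\}$, $t\in\mathcal C$. Put $f_{n,s}=n^{-1}r_n^\nu g_{s/r_n}$.

**LEMMA A.1.** *Assume* (C1)–(C4).

(a) *$\mathbb G$ has a version in $\mathbb B$, whose support $\mathbb S$ is the closure of $\mathbb S_0$. For each $a>0$, $a\mathbb G$ is almost surely identified. Moreover, $r_n(\hat\theta_n-\theta_F)$ converges weakly to $\vartheta(\mathbb G)$.*

(b) *Let $m/n\to\phi^{-2}\in(0,\infty)$. The conditional law of*
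$$\big((r_n/r_m)^\nu\Pi_n^*(\hat\theta_n),\ r_n(\hat\theta_n^*-\hat\theta_n)\big)$$
*converges in distribution to the conditional law, given $\mathbb G$, of*
$$\big(\Pi(\vartheta(\mathbb G),\mathbb G+\phi\mathbb G'),\ \vartheta(\mathbb G+\phi\mathbb G')-\vartheta(\mathbb G)\big).$$

(c) *For a local perturbation, put $h_n(s)=n\mathbb E_F[\ell_nf_{n,s}]$. Every subsequence has a further subsequence along which $h_n\to h\in\mathbb B$ locally uniformly and, under $F_n$, $\Pi_n(\theta_{F_n})$ converges weakly to $\Pi(u,h+\mathbb G)$ for some $u\in\vartheta(h)$. If $\mathbb G$ is linear, so is $h$. Every $h\in\mathbb S_0$ is the limit of $h_n$ for some local perturbation.*

**PROOF.** Write $Z_n(s)=\sum_if_{n,s}(X_i)=\Lambda_n(s)+\mathbb G_n(s)$, with $\Lambda_n=\mathbb E_FZ_n$. By (C2), $\Lambda_n\to\Lambda$ locally uniformly and $\Lambda_n(s)\le-c_0|s|^\nu$. By (C3), (C4) and Theorem 2.11.1 of [23], $\mathbb G_n$ converges weakly on compact sets to a continuous version of $\mathbb G$.

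Theorem 2.14.1 of [23] gives $\mathbb E\sup_{|s|\le R}|\mathbb G_n(s)|\le KR^H$. Summing over dyadic shells yields
$$\mathbb E\sup_{|s|\ge R}|s|^{-\beta}|\mathbb G_n(s)|\le KR^{H-\beta},\qquad R\ge1. \tag{A.1}$$
Hence $\mathbb G\in\mathbb B$. The description of the support is standard. A continuous Gaussian process on a $\sigma$-compact metric space with nondegenerate increments has almost surely at most one maximiser ([13], Lemma 2.6).

We use the following deterministic fact. Suppose that $z_n\to\Lambda+x$ locally uniformly, that $z_n(s)\le K(1+|s|^\beta)-c_0|s|^\nu$, and that $u_n\to u$ in $D$. Then
$$\sup z_n\to T(x),\qquad \sup_vz_n(u_n,v)\to L(u,x),$$
and the first components of approximate maximisers of $z_n$ are bounded and cluster in $\vartheta(x)$. Indeed, the upper bound confines all these suprema to a compact set, and (C1) makes the sections converge. The extended continuous mapping theorem now completes (a).

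For (b), put $\mathbb G_n^*(s)=(n/m)\sum_{i\le m}f_{n,s}(X_i^*)-Z_n(s)$. We first claim that
$$\sum_{i\le n}(f_{n,s}-f_{n,t})^2(X_i)\to V(s-t)$$
in probability, uniformly on compact sets. Truncate where the envelope of the $f_{n,s}$ exceeds $\epsilon$. By (C4), the discarded part has expectation $o(1)$. By symmetrisation and contraction, the remainder has expected uniform deviation at most $K\epsilon$ from its mean. This proves the claim.

The empirical Lindeberg condition follows from (C4) and Markov's inequality. Theorem 2.11.1 of [23], applied conditionally along subsequences, therefore shows that $\mathbb G_n^*$ converges weakly in probability to $\phi\mathbb G'$ on compact sets. The conditional maximal inequality gives (A.1) for $\mathbb G_n^*$. Part (b) follows from the deterministic fact and the almost sure identification of $\mathbb G$ and $\mathbb G+\phi\mathbb G'$.

For (c), note that $dF_n/dF\to1$ uniformly. Under $F_n$, the process $Z_n-\Lambda_n-h_n$ therefore still converges to $\mathbb G$ and satisfies (A.1). By the Cauchy–Schwarz inequality,
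$$|h_n(s)|\le K|s|^H,\qquad |h_n(s)-h_n(t)|^2\le KV(s-t)+o(1),$$
the second bound holding locally uniformly. Pass to a subsequence along which $h_n$ and $r_n(\theta_{F_n}-\theta_F)$ converge. Apply the deterministic fact first to $\Lambda_n+h_n$ and then to $Z_n$. The Cauchy–Schwarz inequality also shows that every linear relation among the variables $\mathbb G(s)$ is satisfied by the numbers $h(s)$.

Finally, let $h=\sum_ja_j\mathrm{Cov}\{\mathbb G(\cdot),\mathbb G(t_j)\}$ and $k_n=\sum_ja_jf_{n,t_j}$. Take $\ell_n$ to be $k_n\mathbf 1\{|k_n|\le\epsilon_n\}$ minus its mean. If $\epsilon_n\to0$ slowly enough, (C4) gives $n\mathbb E_F(\ell_n-k_n)^2\to0$. Hence $h_n\to h$. ∎

The cone $\mathcal C$ contains a translate of every bounded set. So $V$ is continuous, even, conditionally negative definite and homogeneous of degree $2H$ on all of $\mathbb R^p$. Its Lévy–Khintchine representation is
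$$V(s)=s^\top\Sigma s+2\int(1-\cos k^\top s)\,\tau(dk),$$
where $\tau$ is a symmetric measure on $\mathbb R^p\setminus\{0\}$ and the integral is $o(|s|^2)$ at infinity. Hence $H\le1$.

If $H=1$, then $V(s)=s^\top\Sigma s$ with $\Sigma$ nonsingular. If $H<1$, then $\Sigma=0$. In that case uniqueness of $\tau$ makes its support invariant under dilations, and the support spans $\mathbb R^p$ because $V$ is positive away from $0$.

### A.2. A Liouville lemma and the proof of Theorem 4.1

**LEMMA A.2.** *Let $\mathbb G$ be a centred Gaussian element of a separable Banach space, with support $\mathbb S$. Let $T$ be continuous and convex on $\mathbb S$, with $T\ge T(0)=0$ and $\mathbb ET(a\mathbb G)<\infty$ for all $a>0$. Suppose that $\mathbb ET(x+\mathbb G)-T(x)=c$ for almost every $x$ under the law of $\mathbb G$. Then $T$ is a quadratic form.*

**PROOF.** By convexity and dominated convergence, $P_kT(x)=\mathbb ET(x+k^{1/2}\mathbb G)$ is finite and continuous. The identity therefore holds throughout $\mathbb S$, and iteration gives $P_kT=T+kc$ for all integers $k\ge1$.

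Fix $h$ in the Cameron–Martin space, with norm $\|h\|_*>0$, and put
$$\delta_h(x)=T(x+h)+T(x-h)-2T(x)\ge0.$$
Write $\mathbb G=Nh/\|h\|_*+\mathbb G_0$, where $N$ is standard normal and $\mathbb G_0$ is centred and independent of $N$. Choose $k_0$ with $(2k_0/\pi)^{1/2}\ge\|h\|_*$. Jensen's inequality, conditional on the sign of $N$, gives
$$\delta_h\le2(P_{k_0}T-T)=2k_0c.$$

Thus $\delta_h$ is bounded, and $P_k\delta_h=\delta_h$ for all $k$. For any $h'$ in the Cameron–Martin space, the total variation distance between $h'+k^{1/2}\mathbb G$ and $k^{1/2}\mathbb G$ tends to zero as $k\to\infty$. Hence $\delta_h(h')=\delta_h(0)$. By density,
$$T(x+y)+T(x-y)-2T(x)=T(y)+T(-y),\qquad x,y\in\mathbb S.$$
In particular, $t\mapsto T(ty)$ is a polynomial of degree at most two. It is nonnegative and vanishes at zero, so it equals $t^2T(y)$. The last display is therefore the parallelogram law. ∎

**PROOF OF THEOREM 4.1.** The functional $T$ is finite, convex and lower semicontinuous on a Banach space, and hence continuous. The conditional mean of (4.1) given $\mathbb G=x$ is $\mathbb ET(x+\mathbb G')-T(x)$. So (i) implies (ii), and (ii) implies (iii) by Lemma A.2.

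Under (iii), the subgradient $y\mapsto y(\hat s)$ of $T$ at $\mathbb G$ coincides on the support with the derivative of $T$. Then (4.1) equals $T(\mathbb G')$, which gives (i). Finally, a continuous nonnegative quadratic form is the squared norm of a continuous linear map into a Hilbert space. The spectral decomposition of the covariance of the image of $\mathbb G$ gives the series. ∎

### A.3. The case $H<1$

**LEMMA A.3.** *Let $H<1$ and $R,\eta,\phi>0$. Let $\mathcal U$ be the set of $x\in\mathbb S$ such that, for all $u\in\vartheta(x)$,*
$$\mathrm{pr}\big\{\Pi(u,x+\phi\mathbb G)\le R\ \text{ or }\ \mathrm{dist}(u,\vartheta(x+\phi\mathbb G))\le R\big\}<\eta.$$
*Then $\mathcal U$ is nonempty and open in $\mathbb S$.*

**PROOF.** The event is a closed condition on $(u,x+\phi\mathbb G)$, so its probability is upper semicontinuous in $(u,x)$. Since $\vartheta$ is locally bounded with closed graph, $\mathcal U$ is open.

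The Cameron–Martin space contains the functions
$$s\mapsto\int\{a(k)(\cos k^\top s-1)+b(k)\sin k^\top s\}\,\tau(dk),\qquad a,b\in L_2(\tau).$$
Bounded, locally uniform convergence implies convergence in $\mathbb B$. By concentrating $a$ and $b$ near a point $k$ of the support of $\tau$, we see that $\cos k^\top s-1$ and $\sin k^\top s$ belong to $\mathbb S$. The same holds for all positive multiples of $k$. By periodisation and Fejér's theorem, $\mathbb S$ contains $s\mapsto f(k^\top s)-f(0)$ for every continuous $f$ with compact support. Additive constants affect neither $\Pi$ nor $\vartheta$, and we ignore them below.

Choose a basis $k_1,\dots,k_p$ from the support of $\tau$, with dual basis $e_1,\dots,e_p$. Order it so that the $u$-component of $e_1$ is nonzero. Fix an integer $N>1/\eta$. For any $\lambda>0$, there is $s_0$ such that the points $s_i=s_0+i\lambda e_1$, $1\le i\le N$, lie in $\mathcal C$.

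The differences among the $\mathbb G(s_i)$ are distributed as $\lambda^H$ times the differences among the coordinates of a fixed Gaussian vector. Those coordinates are almost surely distinct, so some index $i_0$ is the maximiser with probability at most $1/N$. Take $\lambda$ so large that the $u$-components of the $s_i$ are more than $R$ apart, and that
$$E=\Big\{\phi\max_i[\mathbb G(s_i)-\mathbb G(s_{i_0})]>R+1\Big\}$$
has probability exceeding $1-\eta$.

Choose a continuous, compactly supported $f$ with $\Lambda(s_i)+f(k_1^\top s_i)=\mathbf 1\{i=i_0\}$ for all $i$. Put
$$w(s)=1\wedge\min_i|k_1^\top(s-s_i)|+\sum_{l\ge2}1\wedge|k_l^\top(s-s_0)|,\qquad x_j(s)=f(k_1^\top s)-jw(s).$$
Then $x_j\in\mathbb S$, and $w$ vanishes exactly at $s_1,\dots,s_N$.

As $j\to\infty$, any $u_j\in\vartheta(x_j)$ converges to the $u$-component of $s_{i_0}$. Consequently,
$$\limsup_jL(u_j,x_j+\phi\mathbb G)\le1+\phi\mathbb G(s_{i_0}),\qquad T(x_j+\phi\mathbb G)\ge\phi\max_i\mathbb G(s_i).$$
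On $E$, moreover, the maximisers of $\Lambda+x_j+\phi\mathbb G$ cluster in $\{s_i:i\ne i_0\}$. So on $E$ both quantities in the lemma eventually exceed $R$. The $u_j$ were arbitrary, so Fatou's lemma shows that $x_j\in\mathcal U$ for large $j$. ∎

### A.4. The case $H=1$

Here $\mathbb S=\mathbb S_0$ consists of the linear functions, which we identify with vectors $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^q$. The function $T$ is convex and positively homogeneous of degree $\gamma=\nu/(\nu-1)>1$. Every maximiser of $\Lambda+x$ is a subgradient of $T$ at $x$. Thus almost every $x$ is identified, with $\vartheta(x)=\nabla_1T(x)$, the gradient in $x_1$. The point $0$ is also identified. Let $D^\circ$ be the interior of the convex hull of $D$.

**LEMMA A.4.** *Suppose that $T$ is everywhere differentiable in $x_1$. Then every $x$ is identified, $\vartheta=\nabla_1T$ is continuous, and the range of $\vartheta(\cdot,x_2)$ contains $D^\circ$ for each $x_2$. For $u\in D^\circ$,*
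$$L(u,x)=u^\top x_1+\min_z\{T(z,x_2)-u^\top z\}. \tag{A.2}$$
*If in addition $\vartheta$ is linear, the profile is quadratic.*

**PROOF.** Each element of $\vartheta(x)$ is a subgradient of $T(\cdot,x_2)$ at $x_1$, so $\vartheta=\nabla_1T$. It is continuous because it is locally bounded with closed graph.

The convex conjugate of $T(\cdot,x_2)$ is finite on $D$. It therefore has a subgradient $z$ at each $u\in D^\circ$, and then $u=\vartheta(z,x_2)$. Now $L(u,x)-u^\top x_1$ does not depend on $x_1$, while $\Pi(u,\cdot)$ is nonnegative and vanishes at $(z,x_2)$. This gives (A.2).

Suppose that $\vartheta$ is linear. Its derivative in $x_1$ is symmetric and nonnegative definite, and is nonsingular because its range contains an open set. Hence $D=\mathbb R^d$, $\nu=2$ and $\vartheta(x)=A^{-1}w$, where $w=x_1-Bx_2$, for some $B$ and some positive definite $A$. Integration gives $T(x)=w^\top A^{-1}w/2+T(Bx_2,x_2)$, and (A.2) becomes (2.1). ∎

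We use the following theorem of Preiss [19]; see also [7], Chapter 6. A nonzero Radon measure $\mu$ on a Euclidean space is *$q$-uniform* if there is $c>0$ such that every ball of radius $r>0$ centred on its support has mass $cr^q$. It is *flat* if it is a multiple of Lebesgue measure on a $q$-dimensional affine subspace.

**Preiss's theorem.** *Let $\mu$ be $q$-uniform and let $x$ lie in its support. As $R\to\infty$, the measures $R^{-q}\mu(x+R\,\cdot)$ converge vaguely to a $q$-uniform measure. If that limit is flat, then $\mu$ is flat.*

**LEMMA A.5.** *Suppose that, for some $\phi>0$, the law of $\Pi(\vartheta(x),x+\phi Y)$ is the same for all identified $x$. Then the profile is quadratic.*

**PROOF.** Equip $\mathbb R^p$ with the inner product $\langle x,y\rangle=x^\top\Sigma^{-1}y$ and its norm $\|\cdot\|$. Put $\Pi_0=\Pi(0,Y)$. For $a>0$ we have $\Pi(au,a^{\nu-1}x)=a^\nu\Pi(u,x)$. The hypothesis therefore gives
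$$\Pi(u,x+\epsilon Y)\overset{d}{=}\epsilon^\gamma\Pi_0\qquad\text{for all }\epsilon>0, \tag{A.3}$$
whenever $x$ is identified and $u=\vartheta(x)$. By density and continuity, every $x$ has at least one $u\in\vartheta(x)$ that satisfies (A.3).

*Step 1: $T$ is differentiable in $x_1$.* We have $0\le\Pi_0\le T(Y)\le K\|Y\|^\gamma$. Let $(u,x)$ satisfy (A.3), and suppose that $\Pi(u,y)>r>0$. This inequality persists in a neighbourhood of $y$, so
$$-\tfrac12\|y-x\|^2\le\liminf_{\epsilon\downarrow0}\epsilon^2\log\mathrm{pr}\{\Pi(u,x+\epsilon Y)>r\}\le-\tfrac12(r/K)^{2/\gamma}.$$
Hence $\Pi(u,y)\le K\|y-x\|^\gamma$ for all $y$. Taking $y=(x_1+z,x_2)$ gives
$$0\le T(x_1+z,x_2)-T(x)-u^\top z\le K|z|^\gamma.$$
So $T$ is differentiable in $x_1$, Lemma A.4 applies, and (A.3) holds for every $x$ with $u=\vartheta(x)$. The two-sided bound also shows that $\vartheta(\cdot,x_2)$ is Hölder continuous of order $\gamma-1$.

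*Step 2: $\gamma=2$.* If $\gamma>2$, then $\vartheta(\cdot,x_2)$ is constant, contrary to Lemma A.4.

Suppose that $\gamma<2$. By Alexandrov's theorem, $T$ has a second-order expansion at almost every $x$. At such a point,
$$\Pi(\vartheta(x),x+\epsilon y)\le T(x+\epsilon y)-T(x)-\epsilon\nabla T(x)^\top y=O(\epsilon^2).$$
Then (A.3) forces $\Pi_0=0$, and hence $\Pi(\vartheta(x),\cdot)\equiv0$. This again makes $\vartheta$ constant.

Thus $\gamma=\nu=2$. In particular, $\vartheta$ is positively homogeneous of degree one and Lipschitz in $x_1$.

*Step 3: the lower tail of $\Pi_0$.* For each $x_2$, the range of the Lipschitz map $\vartheta(\cdot,x_2)$ contains $D^\circ$. By the area formula, there is a set of $x_1$ of positive measure on which this map takes values in $D^\circ$ and has a nonsingular derivative. By the theorems of Fubini and Alexandrov, there is a point $x$ with $u=\vartheta(x)\in D^\circ$ at which
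$$Q_\epsilon(y)=\epsilon^{-2}\{T(x+\epsilon y)-T(x)-\epsilon\nabla T(x)^\top y\}\to\tfrac12y^\top Sy$$
locally uniformly, with the block $S_{11}$ positive definite.

By (A.2), $\epsilon^{-2}\Pi(u,x+\epsilon y)=Q_\epsilon(y)-\min_zQ_\epsilon(z,y_2)$. The minima converge, because $Q_\epsilon$ is convex and its limit is coercive in $z$. By (A.3), $\Pi_0$ is therefore distributed as $U^\top S_{11}U/2$, where $U=Y_1+S_{11}^{-1}S_{12}Y_2$ is a nondegenerate normal vector. In particular, for some $c_1>0$,
$$\mathrm{pr}(\Pi_0\le r)\sim c_1r^{d/2}\qquad\text{as }r\downarrow0. \tag{A.4}$$

If $q=0$, proceed to Step 8. In Steps 4–7 we assume that $q\ge1$.

*Step 4: the level sets of $\vartheta$ carry uniform measures.* Suppose that $M_u=\{x:\vartheta(x)=u\}$ is nonempty. Define
$$\mu_{u,r}(dy)=\frac{\mathbf 1\{\Pi(u,y)\le r\}}{c_1r^{d/2}\,\det(2\pi\Sigma)^{1/2}}\,dy.$$
For $x\in M_u$ and $t>0$, (A.3) and (A.4) give
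$$\int e^{-t\|y-x\|^2/2}\mu_{u,r}(dy)=t^{-p/2}\,\frac{\mathrm{pr}(\Pi_0\le tr)}{c_1r^{d/2}}\to t^{-q/2}.$$
So the $\mu_{u,r}$ are locally bounded, and they converge vaguely to a measure $\mu_u$ along some sequence $r\downarrow0$. By continuity of $\Pi$, $\mu_u$ is carried by $M_u$. The bound at $t/2$ controls the tails of the integral at $t$, so
$$\int e^{-t\|y-x\|^2/2}\mu_u(dy)=t^{-q/2}\qquad\text{for all }t>0,\ x\in M_u. \tag{A.5}$$

Any $x$ that satisfies this identity for all $t$ lies in the support of $\mu_u$, since otherwise the integral would decay exponentially in $t$. Hence the support is exactly $M_u$. By uniqueness of Laplace transforms, $\mu_u$ is $q$-uniform.

*Step 5: $M_0$ is symmetric and $D^\circ=\mathbb R^d$.* Moment identities of the following kind go back to [14, 19]; see also [18] on conical uniform measures. The set $M_0$ is a closed cone. For $x\in M_0$ and $a\ge0$, (A.5) at the point $ax$ reads
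$$\int e^{ta\langle x,y\rangle-t\|y\|^2/2}\mu_0(dy)=t^{-q/2}e^{ta^2\|x\|^2/2}.$$
Both sides are entire in $a$, so the identity also holds at $a=-1$. By Step 4, $-x\in M_0$.

Define a nonnegative self-adjoint operator $\Gamma$ by
$$\langle x,\Gamma x\rangle=\int\langle x,y\rangle^2e^{-\|y\|^2/2}\mu_0(dy).$$
Differentiating the identity twice in $a$, and separately once in $t$, at $(a,t)=(0,1)$ gives
$$\langle x,\Gamma x\rangle=\|x\|^2\quad(x\in M_0),\qquad \mathrm{tr}\,\Gamma=q. \tag{A.6}$$

Suppose that $D^\circ\ne\mathbb R^d$. Since $D$ is a cone, some $z\ne0$ satisfies $z^\top u\le0$ on $D$. Then $(z,0)\in M_0$. Since $D$ has interior, there is $(u,v)\in\mathcal C$ with $z^\top u<0$, and so
$$T(-z,0)\ge\sup_{a>0}\{-az^\top u+a^2\Lambda(u,v)\}>0=L(0,(-z,0)).$$
Thus $(-z,0)\notin M_0$, which contradicts symmetry.

*Step 6: $M_0$ is a linear subspace.* We first show that every subspace $E$ of dimension $d+1$ contains a nonzero point of $M_0$. For $|x_2|=1$ and $\delta>0$, let $z_\delta(x_2)$ be the unique minimiser of
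$$z\mapsto T(z,x_2)+T(-z,-x_2)+\delta|z|^2.$$
The map $z_\delta$ is continuous and odd. It is bounded uniformly in $\delta$, because $D^\circ=\mathbb R^d$ implies that $T(z,x_2)\to\infty$ as $|z|\to\infty$, uniformly over $|x_2|=1$.

The subspace $E$ is the kernel of a linear map into $\mathbb R^{q-1}$. By the Borsuk–Ulam theorem, a continuous odd map from the unit sphere of $\mathbb R^q$ to $\mathbb R^{q-1}$ has a zero. Hence $(z_\delta(x_2),x_2)\in E$ for some unit vector $x_2$. Let $\delta\downarrow0$ along a subsequence. We obtain $(z,x_2)\in E$ with $|x_2|=1$, where $z$ minimises $T(\cdot,x_2)+T(-\,\cdot,-x_2)$.

By symmetry of $M_0$, the two summands have the same set of minimisers, namely $\{z':(z',x_2)\in M_0\}$. This set is nonempty by Lemma A.4. So $(z,x_2)\in M_0$, as claimed.

Now take $E$ to be spanned by eigenvectors for the $d+1$ smallest eigenvalues of $\Gamma$. By (A.6), the largest of these eigenvalues is at least one. Therefore the $q$ largest eigenvalues of $\Gamma$ are all at least one. As the trace is $q$, the others vanish.

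It follows that $M_0$, the support of $\mu_0$, lies in a subspace of dimension $q$. By Lemma A.4 it projects onto the whole $x_2$-space. Thus, for some matrix $B$,
$$M_0=\{(Bx_2,x_2):x_2\in\mathbb R^q\}.$$

*Step 7: every $M_u$ is a translate of $M_0$.* Fix $x\in M_u$. The measure $R^{-q}\mu_u(x+R\,\cdot)$ is supported on $M_{u/R}-x/R$. By continuity of $\vartheta$, its limit as $R\to\infty$ is carried by $M_0$.

A $q$-uniform measure carried by a $q$-dimensional plane is flat. Indeed, differentiation shows that it has constant density on its support, and uniformity then forces the support to fill every ball centred on it. By Preiss's theorem, $\mu_u$ is flat. Its support $M_u$ must then be parallel to $M_0$.

*Step 8: conclusion.* Put $w=x_1-Bx_2$, $W=Y_1-BY_2$ and $T_1=T(\cdot,0)$. By Step 7, $\vartheta(x)=\nabla T_1(w)$, so $T(x)=T_1(w)+T(Bx_2,x_2)$. Substitution in (A.2) gives
$$\Pi(\vartheta(x),x+Y)=T_1(w+W)-T_1(w)-\nabla T_1(w)^\top W.$$
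When $q=0$, this formula follows directly from the definitions, with $w=x$ and $W=Y$.

By (A.3), $\mathbb ET_1(w+W)-T_1(w)$ does not depend on $w$. Lemma A.2 shows that $T_1$ is a quadratic form. Hence $\vartheta$ is linear, and Lemma A.4 completes the proof. ∎

### A.5. Proofs of the remaining results

**PROOF OF THEOREM 3.1.** Under (v), with $w=x_1-Bx_2$,
$$\vartheta(x)=A^{-1}w,\qquad \Pi(u,x)=\tfrac12(w-Au)^\top A^{-1}(w-Au).$$
Lemma A.1 then gives (i)–(iv) and the stated limits. Since (i) implies (ii), it remains to derive (v) from each of (ii), (iii) and (iv).

Suppose first that $H<1$. For every $R$ and $\eta$, the set $\mathcal U$ of Lemma A.3 has positive probability under $\mathbb G$ and meets $\mathbb S_0$. By Lemma A.1(b), a nonrandom limit in (ii) or (iii) would give mass at most $\eta$ to every bounded set, which is impossible. By Lemma A.1(c), the same contradiction arises for the common limit in (iv). So each of the three statements implies $H=1$.

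Under (ii), Lemma A.1(b) shows that the law of $\Pi(\vartheta(x),x+\phi Y)$ is the same for almost all $x$. By continuity it is the same for all identified $x$. Under (iv), Lemma A.1(c) gives this conclusion with $\phi=1$. In both cases Lemma A.5 yields (v).

Under (iii), the law of $\vartheta(x+\phi Y)-\vartheta(x)$ is the same for almost all $x$. It has finite moments, because $|\vartheta(x)|\le K|x|^{\gamma-1}$. Let $\kappa$ be its mean. Then $\nabla_1T$ agrees almost everywhere with the smooth function $x\mapsto\mathbb E\vartheta(x+\phi Y)-\kappa$. So $T$ is everywhere differentiable in $x_1$, and by Lemma A.4, $\vartheta$ is smooth and nonconstant.

The Cramér–Rao inequality gives, for each coordinate $j$,
$$\phi^2\,\nabla\vartheta_j(x)^\top\Sigma\,\nabla\vartheta_j(x)\le\mathrm{Var}\,\vartheta_j(x+\phi Y),$$
and the right-hand side is constant. Thus $\nabla\vartheta$ is bounded, not identically zero and homogeneous of degree $\gamma-2$. That degree must be zero, and continuity at the origin makes $\nabla\vartheta$ constant. Lemma A.4 gives (v). ∎

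**PROOF OF COROLLARY 3.1.** An estimator that is consistent under $F$ has, by contiguity, the same limit under every local perturbation. It is therefore locally uniformly consistent if and only if (iv) holds. Theorem 3.1 gives both assertions. ∎

**PROOF OF THEOREM 3.2.** We may take $R>0$. Choose $h\in\mathbb S_0\cap\mathcal U$, with $\phi=1$ in Lemma A.3, and take the corresponding local perturbation from Lemma A.1(c). The portmanteau theorem, applied along subsequences, gives
$$\limsup_n\mathrm{pr}_{F_n}\{\Pi_n(\theta_{F_n})\le R\}\le\eta.$$
By contiguity, $\mathrm{pr}_{F_n}(\hat c_n>R)\to0$. ∎

**PROOF OF COROLLARY 5.1.** If $\mathcal C+\mathcal E=\mathcal C$, completing the square gives (2.1) with $B=J_{12}J_{22}^{-1}$ and $A=J_{11}-J_{12}J_{22}^{-1}J_{21}$.

Conversely, (2.1) gives $T(x)=w^\top A^{-1}w/2+k(x_2)$, with $w=x_1-Bx_2$ and $k$ convex. The conjugate of $T$ is then
$$(u,v)\mapsto\tfrac12u^\top Au+k^*(v+B^\top u).$$
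Since $\mathcal C$ is closed and convex, this conjugate equals $s^\top Js/2$ on $\mathcal C$ and is infinite elsewhere. So $\mathcal C$ is invariant under translation by the vectors $(u,-B^\top u)$. Comparing second derivatives in the interior of $\mathcal C$ gives $J_{21}=J_{22}B^\top$, so these vectors form $\mathcal E$. The result follows from Theorem 3.1. ∎
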